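# A VC-Dimension Lower Bound for Inductive Invariants of a Type Checker

Claude

*Autonomous unpublished manuscript*

## Abstract

Invariants of programs over algebraic data types are commonly represented by first-order formulas, tree automata, or catamorphisms. Kostyukov, Mordvinov and Fedyukovich used tree automata to show that a type checker for the simply typed lambda calculus accepts no term at certain type schemes, and they left Peirce's law open. We show that, for this family of problems, two much larger classes of invariants are no stronger. The first consists of invariants of finite VC dimension, measured between the argument and the result of a function type. It contains first-order logic with size constraints and regular predicates, and catamorphisms into Presburger or real arithmetic. The second consists of synchronous invariants. Every inductive invariant in either class accepts one term at *all* inhabited types. Hence these classes refute a scheme exactly when one of its ground instances is uninhabited. For Peirce's law this happens exactly when there are at least two primitive types, and for every finite number of primitive types some safe problem is out of reach. In contrast, set-valued catamorphisms with one cardinality inequality solve every safe problem of the family.

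## 1 Introduction

Verifiers for programs over algebraic data types (ADTs) search for inductive invariants in a fixed representation class. When the class contains no invariant, no search strategy can succeed. Kostyukov, Mordvinov and Fedyukovich [8] studied this obstacle for first-order formulas (Elem), formulas with size constraints (SizeElem), and tree automata (Reg).

Their case study is a type checker for the simply typed lambda calculus (STLC). A small automaton proves that no term has the scheme $(a\to b)\to a$, and no elementary invariant does. Their tool diverged on Peirce's law $((a\to b)\to a)\to a$, and they left open whether a regular invariant exists for it. They also proposed moving to richer classes. Several have since been implemented: combinations of formulas and automata [9], synchronous automata and shallow Horn clauses [10, 11, 19], and integer catamorphisms [7].

In this paper, we show that none of these classes improves on tree automata for the case study, and we exhibit a class that does.

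Our first contribution is a lower bound that does not depend on the syntax of the invariant. We attach a VC dimension to each candidate invariant. If the dimension is finite, inductiveness forces the invariant to accept a single *universal term* at every inhabited type (Theorem 6). A different argument gives a universal term for synchronous invariants (Theorem 8).

Our second contribution is an exact description of what these classes prove in the case study (Theorem 9). They refute the same schemes as tree automata. This settles the question about Peirce's law: a regular invariant exists if and only if there are at least two primitive types. We also give a safe system of four Horn clauses that has no invariant even among Boolean combinations of the two classes.

Our third contribution is a matching construction. Catamorphisms into finite sets of integers, compared by one cardinality inequality, refute every scheme that is not a theorem (Theorem 10). This is an expressiveness result; we do not give an inference algorithm.

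## 2 Motivating Example

The following constrained Horn clauses (CHCs) describe the typing of combinators. They assert that no combinator has both of two given types.

**Example 1** (*TwoTypes*).

```
Expr ::= K | S | app(Expr, Expr)
Type ::= o | Type → Type

has(K, x → y → x)
has(S, (x → y → z) → (x → y) → x → z)
has(e, x → y) ∧ has(e', x)        ⇒ has(app(e, e'), y)
has(e, o → o) ∧ has(e, o → o → o) ⇒ ⊥
```

The system is safe. Define a Boolean value for a *pair* of types by
$$v(o,o)=1,\qquad v(s\to s',\,t\to t')=\bigl(v(s,t)\Rightarrow v(s',t')\bigr),$$
and $v=0$ when exactly one argument is $o$. If the first three clauses derive both $has(e,s)$ and $has(e,t)$, then $v(s,t)=1$. Indeed, the schemes of K and S are tautologies, and application is modus ponens. But $v(o\to o,\ o\to o\to o)=0$.

This proof compares two runs of the program. A CHC solver must instead interpret $has$, which describes one run. We will see that no interpretation in any of the classes listed at the start of Sec. 1, or their later extensions cited there, satisfies all four clauses.

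## 3 Preliminaries

**Types and schemes.** We fix $k\ge1$ primitive types, one of which is $o$. A *type* is a ground term built from them with $\to$, which associates to the right. We put $c=o\to o$. A *scheme* is built with $\to$ from type variables, and $[\rho]$ is the set of ground instances of a scheme $\rho$.

A scheme or type is a *theorem* if it follows by modus ponens from instances of the schemes of K and S. Types that are theorems are called *inhabited*. We use the standard fact [17] that the theorems are exactly the formulas provable in intuitionistic natural deduction, and exactly those forced at every world of every finite Kripke model.

**The type checker.** Expressions are built with $var$, $abs$ and $app$ over a sort of at least three variable names. Environments are built with $empty$ and $cons$. A relation $\mathcal I$ is *inductive* if it satisfies the clauses of [8, Fig. 2]:

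1. $\mathcal I(cons(v,t,\Gamma),\,var(v),\,t)$;
2. $(v\ne v'\lor t\ne t')\land\mathcal I(\Gamma,var(v),t)\Rightarrow\mathcal I(cons(v',t',\Gamma),var(v),t)$;
3. $\mathcal I(cons(v,s,\Gamma),e,t)\Rightarrow\mathcal I(\Gamma,abs(v,e),s\to t)$;
4. $\mathcal I(\Gamma,e,s\to t)\land\mathcal I(\Gamma,e',s)\Rightarrow\mathcal I(\Gamma,app(e,e'),t)$.

Clause 2 lets a lookup pass a shadowed binding. All our results also hold with the usual guard $v\neq v'$.

We write $e\,e'$ for $app(e,e')$ and put $T(e)=\{t\mid\mathcal I(empty,e,t)\}$. An inductive relation *refutes* a scheme $\tau$ if no $e$ has $[\tau]\subseteq T(e)$. This is the $\forall\exists$ query of the case study. A term $U$ is *universal* if $T(U)$ contains every inhabited type.

**Covered sets.** Fix an inductive $\mathcal I$. A set of types is *covered* if it is contained in $T(e)$ for some $e$. For sets of types, let
$$X\cdot Y=\{t\mid s\to t\in X\text{ for some }s\in Y\}.$$

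**Lemma 1.** *If $X$ and $Y$ are covered, then so is $X\cdot Y$. If a scheme $\rho$ is a theorem, then $[\rho]$ is covered by a term that does not depend on $\mathcal I$. If $t$ is inhabited, then $\{t\}$ is covered.*

*Proof.* The first claim is clause 4. The usual $\lambda$-terms for K and S, written with distinct bound names, cover their schemes. The other two claims follow by turning each modus ponens of a derivation into an application. □

We write Id for a term covering $[a\to a]$, so $c\in T(\mathrm{Id})$. Our lower bounds use inductiveness only through Lemma 1 and clause 4. They therefore also apply to the first three clauses of *TwoTypes*, with the argument $empty$ dropped.

**VC dimension.** A family of sets *shatters* a set $Z$ if its traces on $Z$ include all subsets of $Z$. Its VC dimension is the supremum of the sizes of the finite sets it shatters. By the Sauer–Shelah lemma, a family of dimension at most $d$ has at most $(n+1)^d$ traces on $n$ points. Consequently, a fixed Boolean combination of families of finite dimension has finite dimension.

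A structure is *NIP* if every first-order formula $\varphi(\bar x;\bar y)$ defines in it a family of finite VC dimension. Presburger arithmetic and the ordered real field are NIP. See [16] for these facts.

## 4 Two Classes of Invariant Representations

### 4.1 Representations of Finite Dimension

**Definition 1.** For a relation $V(\Gamma,e,t)$ and a type $s$, let
$$V_s=\{(e,t)\mid V(empty,\,e,\,s\to t)\}.$$
The *dimension* of $V$ is the VC dimension of the family $\{V_s\}_s$. The class of relations of finite dimension is FinDim.

The definition places no restriction on nonempty environments.

**Proposition 1.** *FinDim is closed under Boolean operations and contains:*

- *(a) every relation that is first-order definable over the ADTs with size constraints and regular membership predicates, and so Elem, SizeElem and Reg;*
- *(b) every relation $\varphi(h(\Gamma),h(e),h(t))$, where $\varphi$ is a formula over an NIP structure and $h$ is a catamorphism into tuples over that structure whose structure maps are definable in it.*

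*Proof.* See Appendix A.1. □

Part (b) covers affine catamorphisms with Presburger invariants, as synthesized in [7]. It also covers polynomial catamorphisms with semialgebraic invariants.

### 4.2 Synchronous Representations

**Definition 2.** A finite set $\mathcal R$ of relations on ground terms is *synchronous* if the following holds for every $R\in\mathcal R$ and all constructors $f_1,\dots,f_n$ of suitable sorts. The atom $R(f_1(\bar x_1),\dots,f_n(\bar x_n))$, with all variables distinct, is equivalent to a Boolean combination of $\mathcal R$-atoms whose arguments are among these variables. The class of relations that belong to a synchronous set is Sync.

The class Sync contains Reg. It contains the relations recognized by automata on convolutions of terms [10, 19]: take as $\mathcal R$ the relations "this subtuple is read into state $q$", together with the recognized relation. It also contains the least models of shallow Horn clauses [11], whose heads have the shape above and whose bodies are atoms over the head variables.

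## 5 Universal Terms

Throughout this section, $\mathcal I$ is inductive. We first describe how an imprecise invariant confuses the components of a tuple. We then use this confusion to build a universal term.

### 5.1 Leaking Projections

For types $b,s,s_1,\dots,s_N$, put
$$\neg_b s=s\to b,\qquad \langle s_1,\dots,s_N\rangle_b=\neg_b(s_1\to\dots\to s_N\to b).$$
For $\bar t=(t_1,\dots,t_N)$ and $\sigma\subseteq\{1,\dots,N\}$, the tuple $\bar t^{\,\sigma}$ has $t_j$ at each position $j\in\sigma$ and $c$ elsewhere.

**Definition 3.** Terms $\pi_1,\dots,\pi_N$ are *projections* if $T(\pi_i)$ contains $\langle \bar s\rangle_b\to\neg_b\neg_b s_i$ for all $b$ and $\bar s$. They *leak on* $(b,\bar t)$ if there are $\sigma$ and $i\notin\sigma$ with
$$\langle\bar t^{\,\sigma}\rangle_b\to\neg_b\neg_b t_i\ \in\ T(\pi_i).$$
The relation $\mathcal I$ is *leaky* if some list of projections leaks on every $(b,\bar t)$.

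Projections exist for every $N$ by Lemma 1, since $\lambda p\,q.\,p\,(\lambda z_1\dots z_N.\,q\,z_i)$ proves the required scheme. In a leak, the invariant believes that $\pi_i$ returns $t_i$, although position $i$ holds the dummy type $c$.

**Lemma 2.** *If $\mathcal I$ has dimension at most $d$, then any $N=d+1$ projections leak on every $(b,\bar t)$.*

*Proof.* Otherwise the pair $(\pi_i,\neg_b\neg_b t_i)$ belongs to $\mathcal I_{\langle\bar t^{\,\sigma}\rangle_b}$ exactly when $i\in\sigma$. These $d+1$ pairs are then distinct and shattered. □

**Lemma 3** (Union). *Let $X$ and $Y$ be covered, with $c\in X$. Suppose one list of projections leaks on $(t,(t,\dots,t))$ for every $t\in Y$. Then $X\cup Y$ is covered.*

*Proof.* See Appendix A.2. □

The idea is to pack a term into a tuple and project it out again. This keeps all its types, and a leak adds a new one. Composing all ways of packing collects all leaks.

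If $\mathcal I$ is leaky, we can start from $\{c\}$ and apply Lemma 3 repeatedly. So *every finite union of covered sets is covered*.

### 5.2 Universal Terms for FinDim

Finite unions do not suffice, because there are infinitely many inhabited types. The next two lemmas close this gap.

**Lemma 4** (Chains). *Let $\mathcal I$ be leaky, with $N$ projections. There is a covered set $X_0$ with the following property. For any types $b_0,x_1,\dots,x_N$, put*
$$b_j=x_j\to b_{j-1},\qquad t_j=b_j\to b_{j-1}\qquad(1\le j\le N).$$
*Then some $t_i$ belongs to $X_0$.*

**Lemma 5** (Splitting). *Let $\mathcal I$ be leaky. For every covered set $X$ there is a covered set $X'\supseteq X$ with the following property. For every inhabited $b\notin X'$, there is a type $x$ such that neither $\neg_b x$ nor $\neg_b\neg_b x$ belongs to $X$.*

*Proof of Lemmas 4 and 5.* See Appendices A.3 and A.4. □

Informally, Lemma 5 splits one hard type into two, and Lemma 4 says that such splitting cannot be repeated $N$ times.

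**Theorem 6.** *For every $d$ there is a term $U_d$ that is universal for every inductive relation of dimension at most $d$.*

*Proof.* Let $N=d+1$. By Lemma 2, $\mathcal I$ is leaky. Take $X_0$ from Lemma 4 and put $X_{j+1}=X_j'$, using Lemma 5. We claim that the covered set $X_N$ contains every inhabited type.

Suppose $b_0\notin X_N$ is inhabited. Given an inhabited $b_{j-1}\notin X_{N-j+1}$, Lemma 5 provides $x_j$ such that both
$$b_j=x_j\to b_{j-1}\qquad\text{and}\qquad t_j=b_j\to b_{j-1}$$
lie outside $X_{N-j}$. The type $b_j$ is inhabited because $b_{j-1}$ is. After $N$ steps, none of $t_1,\dots,t_N$ belongs to $X_0$. This contradicts Lemma 4.

It remains to make the covering term independent of $\mathcal I$. Take the projections supplied by Lemma 1. The set $X_N$ is obtained from them and from fixed sets $[\rho]$ by a fixed sequence of operations $\cup$ and $\cdot$. For terms $e,e'$ with nonempty $T(e)$ and $T(e')$, the proof of Lemma 3 builds a term $e\sqcup e'$ covering $T(e)\cup T(e')$, and the construction depends only on $N$. Realize $\cup$ by $\sqcup$, and realize $\cdot$ by $(\mathrm K\,\mathrm{Id}\sqcup e)\,e'$. The latter term covers $T(e)\cdot T(e')$ and also has type $c$. Thus every intermediate term has a type, and the final term depends only on $d$. □

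### 5.3 Universal Terms for Sync

Synchronous relations can compare large terms node by node, so we treat them by padding. The first step also applies to mixtures of the two classes.

**Lemma 7.** *If $\mathcal I$ is a Boolean combination of relations from FinDim and Sync, then every finite set of inhabited types is covered.*

The proofs of this lemma and the next theorem share one observation. Fix a synchronous set $\mathcal R$, and let $Z$ be the finite set of subterms of Id and $c$. Consider $\mathcal R$-atoms whose arguments are elements of $Z$ or a placeholder. For terms of the same sort, write $g\approx g'$ if every such atom has the same truth value with $g$ and with $g'$ in the placeholder. This equivalence has finitely many classes.

Count depth from $0$ at the root. Unfolding Definition 2 $M$ times shows that an atom is determined by the constructors at depths below $M$ and by the atoms on the subterms at depth $M$. Hence:

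> (∗) Suppose $g$ occurs at depth $M$ in a tuple, and all other subterms of the tuple at depth $M$ lie in $Z$. Replacing this occurrence by $g'\approx g$ changes no relation of $\mathcal R$.

*Proof of Lemma 7.* See Appendix A.5. □

**Theorem 8.** *Every inductive relation in Sync has a universal term.*

*Proof.* Choose one inhabited type from each $\approx$-class that contains one. By Lemma 7, some term $e$ covers all these representatives.

Write $c^M\to t$ for $c\to\dots\to c\to t$ with $M$ copies of $c$. Let B cover the composition scheme $(y\to z)\to(x\to y)\to x\to z$. Put $\kappa_0=\mathrm K$ and $\kappa_{h+1}=\mathrm B\,\kappa_h\,\kappa_h$. By induction, $T(\kappa_h)$ contains $t\to(c^{2^h}\to t)$ for every $t$. The height of $\kappa_h\,e$ is at most $2h+O(1)$, so we can choose $h$ such that $M=2^h$ exceeds this height.

Let $t'$ be inhabited, with representative $t$. Then $\mathcal I(empty,\kappa_h e,\,c^M\to t)$ holds. In this tuple $t$ has depth $M$, and every other subterm at depth $M$ is $c$ or $o$. By (∗), $c^M\to t'\in T(\kappa_h e)$. So $\kappa_h e$ applied to $M$ copies of Id has type $t'$. This term does not depend on $t'$. □

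### 5.4 Back to the Motivating Example

**Proposition 2.** *No Boolean combination of relations from FinDim and Sync is a model of* TwoTypes.

*Proof.* The types $o\to o$ and $o\to o\to o$ are inhabited. By Lemma 7, such a model of the first three clauses gives both types to one term. □

## 6 Case Study

We can now determine which schemes these classes refute.

**Theorem 9.** *For every $k\ge1$ and every scheme $\tau$, the following are equivalent:*

1. *some inductive relation in Reg refutes $\tau$;*
2. *some inductive relation in FinDim refutes $\tau$;*
3. *some inductive relation in Sync refutes $\tau$;*
4. *some ground instance of $\tau$ is uninhabited.*

*Proof.* Statement 1 implies 2 and 3, since Reg is contained in both classes. If all instances of $\tau$ are inhabited, a universal term covers $[\tau]$. So 2 and 3 each imply 4, by Theorems 6 and 8.

Assume 4, and take a finite Kripke model in which the uninhabited instance fails at some world. Let $\llbracket t\rrbracket$ be the set of worlds forcing $t$, and let $\llbracket\Gamma\rrbracket$ be the set of worlds forcing every type in $\Gamma$. A tree automaton computes both. The relation $\llbracket\Gamma\rrbracket\subseteq\llbracket t\rrbracket$ is inductive by the soundness of Kripke semantics. In the empty environment it rejects the chosen instance for every $e$. □

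In particular, within these classes it never helps to inspect the expression being checked.

To apply the theorem, consider the iterated Peirce schemes of Nagata [14]:
$$P_0=a_0,\qquad P_j=((a_j\to P_{j-1})\to a_j)\to a_j.$$
Peirce's law is $P_1$.

**Proposition 3.** *No $P_j$ is a theorem. An inductive relation in Reg, FinDim or Sync refutes $P_j$ if and only if $k\ge j+1$.*

*Proof.* Take worlds $w_j<\dots<w_0$, and let $a_i$ be forced exactly at the worlds $w_l$ with $l<i$. Then $P_0$ fails at $w_0$. If $P_{i-1}$ fails at $w_{i-1}$, then $a_i\to P_{i-1}$ fails at $w_i$. Since $a_i$ holds strictly above $w_i$, the world $w_i$ forces $(a_i\to P_{i-1})\to a_i$ but not $a_i$. So $P_i$ fails at $w_i$. Thus $P_j$ is not a theorem. If $k\ge j+1$, substituting distinct primitive types gives an uninhabited instance.

Conversely, we show by induction on $j$ that if a ground instance of $P_j$ fails at a world $w$, then at least $j+1$ primitive types fail at $w$. For $j=0$, a type $s_1\to\dots\to s_m\to p$ with $p$ primitive can fail only where $p$ fails.

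For $j>0$, write the instance as $((a\to P)\to a)\to a$, with $a=s_1\to\dots\to s_m\to p$. There is $w'\ge w$ that forces $(a\to P)\to a$ and all $s_i$, but not $p$. Then $a\to P$ fails at $w'$, so some $w''\ge w'$ forces $a$ but not $P$. The world $w''$ forces $p$. By induction, $j$ primitive types fail at $w''$. These types and $p$ all fail at $w'$, and hence at $w$.

So for $k\le j$ every instance is inhabited. Theorem 9 finishes the proof. □

This answers the question of [8, Sec. 5], where the primitive types are left unspecified. With two or more of them, Peirce's law has a regular invariant with three states for types. With one, it has no invariant in FinDim or Sync. For any $k$, the scheme $P_k$ plays the same role.

## 7 Set-Valued Representations

The remaining schemes can be refuted once measures take sets as values.

**Theorem 10.** *For every $k\ge1$ and every scheme $\tau$ that is not a theorem, $\tau$ is refuted by an inductive relation of the form*
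$$\Bigl|\bigcup_{w\in W}\bigl(F_w(t)\setminus F_w(\Gamma)\bigr)\Bigr|\ \le\ \ell(e).$$
*Here $W$ is finite and $\ell(e)$ counts the abstractions in $e$. The $F_w$ take finite sets of natural numbers as values and, together with one integer measure, form a catamorphism.*

*Proof.* Let $a_1,\dots,a_m$ be the variables of $\tau$. Take a finite Kripke model $W$ in which $\tau$ fails at some world. For a primitive type $p$, put $ar(p)=0$ and $F_w(p)=\emptyset$. Define
$$ar(s\to t)=ar(t)+1,\qquad F_w(s\to t)=E_w(s,t)\cup\bigcup_{w'\ge w}\bigl(F_{w'}(t)\setminus F_{w'}(s)\bigr).$$
Here $E_w(s,t)=\{ar(t)\}$ if $1\le ar(s)\le m$ and $w\nVdash a_{ar(s)}$, and $E_w(s,t)=\emptyset$ otherwise.

Put $F_w(empty)=\emptyset$ and $F_w(cons(v,s,\Gamma))=F_w(s)\cup F_w(\Gamma)$. On both types and environments, $w'\ge w$ implies $F_{w'}\subseteq F_w$. Denote the union in the statement by $D(\Gamma,t)$.

*The relation is inductive.* In clause 1 the set $D$ is empty. In clause 2, extending $\Gamma$ can only shrink $D$.

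For clause 3, let $n\in F_w(s\to t)\setminus F_w(\Gamma)$ with $n\ne ar(t)$. Then $n\in F_{w'}(t)\setminus F_{w'}(s)$ for some $w'\ge w$, and $n\notin F_{w'}(\Gamma)$. Hence
$$D(\Gamma,s\to t)\subseteq D(cons(v,s,\Gamma),t)\cup\{ar(t)\}.$$
The new abstraction pays for the extra element.

For clause 4, let $n\in F_w(t)\setminus F_w(\Gamma)$. Either $n\in F_w(s)$ or $n\in F_w(s\to t)$. Hence
$$D(\Gamma,t)\subseteq D(\Gamma,s)\cup D(\Gamma,s\to t),$$
and $\ell$ is additive on applications.

*The relation refutes $\tau$.* Given $e$, take $L>\ell(e)$. Let $r_j=o^j\to o$, so that $ar(r_j)=j$ and $F_w(r_j)=\emptyset$. Let $g_j=r_j^{\,L}\to o$. By induction on $L$, the set $F_w(g_j)$ is $\{0,\dots,L-1\}$ if $w\nVdash a_j$, and is empty otherwise.

For a scheme $\rho$ over $a_1,\dots,a_m$, let $\rho^*$ result from substituting $g_j$ for each $a_j$. Always $ar(\rho^*)\ge L$, so the sets $E_w$ at the arrows of $\rho$ contain no number below $L$. By induction on $\rho$, for every $n<L$,
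$$n\in F_w(\rho^*)\iff w\nVdash\rho.$$
Therefore $|D(empty,\tau^*)|\ge L>\ell(e)$, and $\tau^*\notin T(e)$. □

Each number $n$ indexes a Kripke valuation that treats certain types of arity $n+1$ as fresh atoms. One abstraction can spoil at most one of these valuations, while $\tau^*$ fails in $L$ of them.

The sets $T(e)$ of this invariant form a chain. So separating $e$ from the whole type in Definition 1 would give dimension at most one, and Theorem 6 would be false. The split between argument and result is essential.

## 8 Comparison of the Expressive Power

A scheme that is a theorem cannot be refuted, by Lemma 1. Theorem 10 is therefore complete for the case study. The table summarizes our results.

| Representation | Refutes $\tau$ exactly when | Solves *TwoTypes* |
|---|---|---|
| Reg | some ground instance is uninhabited | no |
| FinDim | some ground instance is uninhabited | no |
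| Sync | some ground instance is uninhabited | no |
| Boolean combinations of FinDim and Sync | not determined here | no |
| Set-valued catamorphisms with cardinality | $\tau$ is not a theorem | not determined here |

By Proposition 3, the last row is strictly stronger than the first three on the case study, for every $k$.

**Future Work.** The two undetermined entries are natural next questions. Another is the automatic synthesis of set-valued measures such as $F_w$.

## 9 Related Work

**Undefinability of invariants.** The closest result is [8, Prop. 3], which excludes elementary invariants for $(a\to b)\to a$ by a pumping lemma. The regular invariant in Theorem 9 is the invariant of [8, Sec. 5], with Kripke models in place of Boolean valuations. Shoham [15] gives a safe integer program with no quantifier-free linear invariant. Those arguments analyze formulas of a particular logic, whereas Theorem 6 assumes only a bound on shattering. We know of no earlier use of VC dimension to exclude inductive invariants.

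**Richer representations.** First-order logic with regular membership predicates goes back to Comon and Delor [2], and is used for invariant inference in [9]. Maire and Genet [12] search for regular models with answer set programming. Synchronous representations are developed in [10, 11, 19]. Catamorphisms, including set-valued ones, appear in decision procedures [18] and in CHC solving [4, 6, 7]. Invariants relating several runs, as in Sec. 2, are inferred by Mordvinov and Fedyukovich [13].

**Implicational logic.** The three-valued countermodel to Peirce's law is classical. The depth bound in the proof of Proposition 3 belongs to the known theory of finitely generated Hilbert algebras [5, 20]. The new step is that a regular invariant cannot gain anything by reading the proof term. The counting in Theorem 10 adapts an idea from lower bounds on the number of lines in Frege proofs: one inference affects only boundedly many subformulas [1].

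## 10 Conclusion

For the STLC case study of [8], invariants of finite dimension and synchronous invariants refute exactly the schemes that tree automata refute. The reason is that each of them accepts a universal term. This settles Peirce's law for every finite number of primitive types. The barrier is crossed by set-valued measures with a single cardinality comparison, which refute every scheme that is not a theorem.

## A Proofs of Lemmas

### A.1 Proof of Proposition 1

Boolean closure follows from the Sauer–Shelah lemma.

For (b), let $G$ be the structure map of $\to$. Then $(e,t)\in V_s$ if and only if
$$\varphi\bigl(h(empty),\,h(e),\,G(h(s),h(t))\bigr).$$
This is a formula $\psi(h(e),h(t);h(s))$ over an NIP structure. A shattered set of pairs maps injectively to a set shattered by $\psi$, so its size is bounded.

For (a), we use the quantifier elimination of Zhang, Sipma and Manna [21], in the many-sorted form of [8, Lemma 9]. It states that every formula with size constraints is equivalent to a Boolean combination of

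- testers applied to selector terms,
- equalities between selector terms, and
- Presburger formulas in the sizes of selector terms.

Several free variables are handled by packing them into a tuple.

Regular predicates are removed first. Take one complete deterministic automaton [3] recognizing all of them. Split each sort by the reachable states, and split each constructor by the states of its arguments. Ground terms and their sizes are preserved, membership becomes sort information, and each quantifier becomes finitely many quantifiers over the new sorts.

Now fix the states of $s$, $e$ and $t$, which gives finitely many cases, and eliminate quantifiers from $V(empty,e,s\to t)$. Each resulting atom has one of three forms:

- It depends only on $s$, or only on $(e,t)$. Its family has at most two members.
- It is $f(s)=g(e,t)$ for some functions $f,g$. Its sets are pairwise equal or disjoint, so its dimension is at most one.
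- It is $\psi(g(e,t);f(s))$ with $\psi$ a Presburger formula. Its dimension is finite, as in (b).

Boolean closure completes the proof. □

### A.2 Proof of Lemma 3

Assume $Y\neq\emptyset$, and let $X\subseteq T(e_0)$ and $Y\subseteq T(e)$. Let Tup cover the theorem $a_1\to\dots\to a_N\to\langle a_1,\dots,a_N\rangle_b$. For $\sigma\subseteq\{1,\dots,N\}$, an index $i\notin\sigma$, and a term $u$, put
$$\mathrm{Step}_{\sigma,i}(u)=\pi_i\,(\mathrm{Tup}\ y_1\cdots y_N)\ \mathrm{Id},$$
where $y_i=u$, $y_j=e$ for $j\in\sigma$, and $y_j=\mathrm{Id}$ otherwise.

First, $T(u)\subseteq T(\mathrm{Step}_{\sigma,i}(u))$. To see this, let $s\in T(u)$. Choose $s_j\in T(y_j)$ for all $j$, with $s_i=s$. The tuple has type $\langle\bar s\rangle_s$, so its projection has type $(s\to s)\to s$. Applying it to Id gives $s$.

Second, suppose $c\in T(u)$, $t\in Y$, and $(\sigma,i)$ witnesses the leak on $(t,\bar t)$ for $\bar t=(t,\dots,t)$. The tuple has type $\langle\bar t^{\,\sigma}\rangle_t$. By the leak, its projection has type $(t\to t)\to t$. Hence $t\in T(\mathrm{Step}_{\sigma,i}(u))$.

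Starting from $e_0$, apply all the steps $\mathrm{Step}_{\sigma,i}$ one after another, in any fixed order. Every intermediate term keeps all of $X$, including $c$. Each $t\in Y$ is gained at some step and kept afterwards. □

### A.3 Proof of Lemma 4

Write $b=b_0$. For $i\notin\sigma$, consider
$$\rho_{\sigma,i}=\bigl(\langle\bar t^{\,\sigma}\rangle_b\to\neg_b\neg_b t_i\bigr)\to t_i.$$
We regard it as a scheme in the variables $b,x_1,\dots,x_N,z$, with $z\to z$ in place of $c$. We claim that it is a theorem.

Since $t_i=b_i\to x_{i-1}\to\dots\to x_1\to b$, we may assume the premise of $\rho_{\sigma,i}$ together with $b_i,x_{i-1},\dots,x_1$, and we must derive $b$.

- For $j<i$, the assumption $x_j$ gives $t_j=(x_j\to b_{j-1})\to b_{j-1}$.
- For $j>i$, the assumption $b_i$ gives $b_{j-1}$ by weakening, and hence $t_j$.

Since $i\notin\sigma$, every entry of $\bar t^{\,\sigma}$ is derivable. We obtain $\langle\bar t^{\,\sigma}\rangle_b$, and then $\neg_b\neg_b t_i$ from the premise. We also have $\neg_b t_i$, because $t_i$ applied to $b_i,x_{i-1},\dots,x_1$ yields $b$. Together these give $b$, which proves the claim.

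Put
$$X_0=\bigcup_{\sigma,\ i\notin\sigma}[\rho_{\sigma,i}]\cdot T(\pi_i).$$
This is a finite union of covered sets, so it is covered. For any types $b_0,x_1,\dots,x_N$, a leak on $(b_0,\bar t)$ puts the premise of the corresponding instance of some $\rho_{\sigma,i}$ in $T(\pi_i)$. Then $t_i\in X_0$. □

### A.4 Proof of Lemma 5

Let $A$ be the set of ground instances of the schemes of K, S and Id. The scheme
$$\theta=\neg_b\neg_b x\to\neg_b\neg_b(x\to y)\to\neg_b y\to b$$
is a theorem, with proof $\lambda u\,v\,q.\,u\,(\lambda x.\,v\,(\lambda f.\,q\,(f\,x)))$. Therefore the set
$$X'=X\ \cup\ (X\cdot A)\ \cup\ \bigl((([\theta]\cdot X)\cdot X)\cdot X\bigr)$$
is covered.

Let $b\notin X'$ be inhabited. Suppose, for a contradiction, that for every type $x$ at least one of $\neg_b x$ and $\neg_b\neg_b x$ lies in $X$. Put $F=\{x\mid\neg_b\neg_b x\in X\}$.

If $x\in A\setminus F$, then $\neg_b x\in X$, and so $b\in X\cdot A$. This is impossible, so $A\subseteq F$.

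If $x\in F$, $x\to y\in F$ and $y\notin F$, then all three premises of an instance of $\theta$ lie in $X$, and so $b\in X'$. This is impossible too, so $F$ is closed under modus ponens.

Thus $F$ contains every inhabited type, including $b$. This means $(b\to b)\to b\in X$. Since $b\to b\in A$, we get $b\in X\cdot A$, a contradiction. □

### A.5 Proof of Lemma 7

Let $\mathcal I$ be a Boolean combination of $p$ synchronous relations and $q$ relations of dimension at most $d$. A finite union of synchronous sets is synchronous, so the $p$ relations lie in one set $\mathcal R$. Let $r$ be the number of $\approx$-classes.

By Lemmas 1 and 3, and induction starting from $\{c\}$, it suffices to find for each type $t$ some projections that leak on $(t,\bar t)$, where $\bar t=(t,\dots,t)$.

Choose $n$ with $2^p(n+1)^{dq}<2^n$, and take $N=rn$ projections $\pi_1,\dots,\pi_N$. There is a set $C$ of $n$ indices whose projections are $\approx$-equivalent. For $\sigma\subseteq C$, put
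$$u_\sigma=\langle\bar t^{\,\sigma}\rangle_t\to\neg_t\neg_t t.$$
Choose $M$ greater than the heights of all $u_\sigma$. Let $\pi_i'=\mathrm{Id}\,(\cdots(\mathrm{Id}\ \pi_i)\cdots)$, with $M$ copies of Id. Since $T(\pi_i)\subseteq T(\pi_i')$, these terms are again projections.

In the tuple $(empty,\pi_i',u_\sigma)$, the term $\pi_i$ has depth $M$, and all other subterms at that depth are subterms of Id. By (∗), the $p$ synchronous relations take values on this tuple that do not depend on $i\in C$. Each of the other $q$ relations has at most $(n+1)^d$ traces on the pairs $(\pi_i',\neg_t\neg_t t)$ with $i\in C$. So, as $\sigma$ ranges over the subsets of $C$, the set
$$C_\sigma=\{i\in C\mid u_\sigma\in T(\pi_i')\}$$
takes at most $2^p(n+1)^{dq}<2^n$ values. Hence $C_\sigma\ne\sigma$ for some $\sigma$. Since $\sigma\subseteq C_\sigma$, some $i\in C_\sigma\setminus\sigma$ witnesses a leak. □
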